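# A Short Proof of the Optimality of Bayesian Upper Confidence Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Bayes-UCB algorithm plays the arm whose posterior distribution has the largest upper quantile. Kaufmann, Cappé and Garivier proved that, for binary rewards, it attains the lower bound of Lai and Robbins. We give a short proof of their theorem. The delicate step, the control of the under-estimation of the best arm, is reduced to Jensen's inequality, the mean of a likelihood ratio and a geometric series. No estimate of Beta quantiles, lower bound on binomial tails or self-normalized inequality is needed. The proof gives an explicit finite-time bound and covers every value $c\ge0$ of the exploration parameter, where the original requires $c\ge5$. The same steps apply to one-parameter exponential families with any proper prior of full support.

## 1 Introduction

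A bandit algorithm may be designed with a prior distribution and then judged on a fixed problem instance. Its analysis must then relate the posterior probabilities that drive the algorithm to the true law of the rewards. This is usually done through sharp estimates of the posterior tails. In this work, we show that for Bayes-UCB it is simpler to average Bayes' formula directly. We first recall the model and the existing arguments.

There are $K$ arms. The $s$-th draw of arm $i$ yields a reward $Y_{i,s}$. All rewards are independent, and those of arm $i$ are Bernoulli with mean $\mu_i\in[0,1]$. (Indexing rewards by draws rather than by rounds does not change the law of the game.) Let $I_t$ be the arm drawn at round $t$, let $N_t(i)$ be the number of draws of arm $i$ in the first $t$ rounds, and let $\mu^*=\max_i\mu_i$. The regret at horizon $n$ is $\sum_j(\mu^*-\mu_j)\mathbb E[N_n(j)]$. Lai and Robbins [9] showed that if the regret is $o(n^a)$ for every $a>0$ on every instance, then each suboptimal arm $j$ satisfies

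$$\liminf_{n\to\infty}\frac{\mathbb E[N_n(j)]}{\log n}\ge\frac1{d(\mu_j,\mu^*)},\qquad d(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}.$$

Kaufmann, Cappé and Garivier [8] proved that Bayes-UCB attains this bound. They use two-sided binomial tail estimates to enclose the posterior quantile between two indices of KL-UCB type [2]. They then split the under-estimation of the best arm into two regimes, treated by a self-normalized inequality and by a maximal inequality. Kaufmann [7] extended the result to exponential families, for a variant with clipped empirical means and $c\ge7$. That proof also combines two-sided posterior tail bounds with a self-normalized inequality.

Work on other algorithms suggests ways to shorten these proofs. For KL-UCB and KL-UCB+, Lattimore and Szepesvári [10, Chapter 10] and Honda [6] bound the time needed for the index of the best arm to exceed a fixed threshold. Honda traces this technique to his work with Takemura. Applying these arguments to Bayes-UCB still requires a lower bound on the Beta quantiles, followed by the integration of a deviation bound. Closest to our work is the analysis of Thompson sampling by Agrawal and Goyal [1], which rests on the sum of the expected posterior odds that the best arm lies below a threshold. They bound each term of this sum (Lemma 4 of the arXiv version) by distinguishing two ranges of sample sizes and, in the second, four ranges of success counts, using tight estimates of partial binomial sums.

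We keep the waiting-time argument of [6, 10], and the thresholds and series of odds of [1]. Our contribution is a bound on this series that takes a few lines and involves neither cases nor tail estimates. Apart from elementary calculus and Jensen's inequality, the whole proof uses one outside result, once. It is Hoeffding's inequality [5]: if $S$ is binomial with parameters $(s,\mu)$ and $\delta>0$, then

$$\mathbb P\big(S>s(\mu+\delta)\big)\le e^{-2s\delta^2}.\tag{1}$$

Section 2 describes the algorithm. Section 3 states the theorem and the lemma behind it, and Section 4 treats exponential families. Complete proofs are in the appendix.

## 2 The Bayes-UCB algorithm

The means are given independent uniform priors. Write $S_{i,s}=Y_{i,1}+\dots+Y_{i,s}$. After $s\ge0$ draws of arm $i$, the posterior $\pi_{i,s}$ of its mean has a density on $[0,1]$ proportional to the likelihood

$$L_{i,s}(u)=u^{S_{i,s}}(1-u)^{s-S_{i,s}}.$$

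Let $Q(r,\rho)=\inf\{z:\rho((-\infty,z])\ge r\}$ denote the quantile of order $r$ of a distribution $\rho$.

**Algorithm 1 (Bayes-UCB [8]).** Fix a horizon $n\ge3$ and a parameter $c\ge0$. At each round $t=1,\dots,n$, draw an arm $I_t$ that maximizes

$$q_i(t)=Q\big(1-\alpha_t,\ \pi_{i,N_{t-1}(i)}\big),\qquad\alpha_t=\frac1{t(\log n)^c},$$

breaking ties arbitrarily.

We use only two properties of these indices. First, by the definition of a quantile, for every $y$,

$$q_i(t)\le y\iff\pi_{i,N_{t-1}(i)}\big((y,\infty)\big)\le\alpha_t.\tag{2}$$

Second, with $T=n(\log n)^c$,

$$1/T\le\alpha_t\le1/t\qquad(1\le t\le n).\tag{3}$$

## 3 Analysis for binary rewards

**Theorem 1.** *Let $c\ge0$ and let $j$ be a suboptimal arm. For all $n\ge3$ and $0<\delta<(\mu^*-\mu_j)/5$, Bayes-UCB satisfies*

$$\mathbb E[N_n(j)]\le\frac{\log n+c\log\log n+\log(1/\delta)}{d(\mu_j+2\delta,\ \mu^*-3\delta)}+\frac1{\delta^3}.\tag{4}$$

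*In particular, for every $\epsilon>0$,*

$$\mathbb E[N_n(j)]\le\frac{1+\epsilon}{d(\mu_j,\mu^*)}\log n+o_{\epsilon,c}(\log n).\tag{5}$$

For $c\ge5$, statement (5) is Theorem 1 of [8]. Appendix B also recovers the non-asymptotic form given there, with a constant in place of its remainder of order $(\log\log n)^2$. The case $c=0$, which does not require knowing the horizon, is the tuning that [8] found best in simulations but did not analyze.

Assume without loss of generality that $\mu_1=\mu^*$, and set

$$x=\mu_j+2\delta,\qquad y=\mu_1-3\delta,\qquad p_{i,s}=\pi_{i,s}\big((y,1]\big)=\frac{\int_y^1L_{i,s}(u)\,du}{\int_0^1L_{i,s}(u)\,du}.$$

Then $0<x<y<1$ and $p_{i,s}>0$. All that we need about the posteriors is the following lemma.

**Lemma 1.** *For every $s\ge0$:*

*(i) the optimal arm satisfies*
$$\mathbb E\left[\frac{1-p_{1,s}}{p_{1,s}}\right]\le\frac{(1-4\delta^2)^s}{\delta};$$

*(ii) if $S_{j,s}\le s(\mu_j+\delta)$, then*
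$$p_{j,s}\le\frac{e^{-s\,d(x,y)}}{\delta}.$$

Part (ii) is a variant of an estimate in [1]. Part (i) replaces the hard step of the earlier proofs. It comes from an identity for the mean of a one-observation likelihood ratio:

$$\mu\,\frac uv+(1-\mu)\,\frac{1-u}{1-v}=1-\frac{(v-u)(\mu-v)}{v(1-v)}.\tag{6}$$

To check it, write $\frac uv=1-\frac{v-u}v$ and $\frac{1-u}{1-v}=1+\frac{v-u}{1-v}$. The right-hand side equals $1$ when $v$ is the true mean $\mu$, but is smaller than $1$ when $u<v<\mu$. We therefore compare the parameters $u\le y$ with parameters $v$ lying strictly between $y$ and $\mu_1$, which gives geometric decay in expectation.

Both ingredients have a history. Restricting the denominator of Bayes' formula to a small set and applying Jensen's inequality is standard in the study of posterior convergence (see, e.g., [3]). That such a likelihood ratio has mean at most $1$ is familiar in one-sided testing (see [4, Proposition 2]). We are not aware of an earlier use of this combination to obtain (i).

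## 4 Extension to exponential families

The argument does not depend on the posterior being a Beta distribution. Let $\nu_\theta$ have density $z\mapsto e^{\theta z-b(\theta)}$ with respect to a fixed $\sigma$-finite measure, where $\theta$ ranges over an open interval $\Theta$ on which $b''>0$. The mean of $\nu_\theta$ is $b'(\theta)$, and

$$\mathrm{KL}(\nu_u,\nu_v)=b(v)-b(u)-b'(u)(v-u).$$

Arm $i$ now has law $\nu_{\theta_i}$, and $\theta^*=\max_i\theta_i$. Algorithm 1 uses the quantiles of the posterior distributions of the means.

**Theorem 2.** *Give the parameters independent proper priors, each of which puts positive mass on every nonempty open subinterval of $\Theta$. For every suboptimal arm $j$ and every $\epsilon>0$, there is a constant $C$ such that, for all $c\ge0$ and $n\ge3$,*

$$\mathbb E[N_n(j)]\le\frac{(1+\epsilon)(\log n+c\log\log n)}{\mathrm{KL}(\nu_{\theta_j},\nu_{\theta^*})}+C.$$

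Unlike the result of [7], this requires neither clipping nor known bounds on the means. Theorem 2 is proved in Appendix C and is not needed for Theorem 1.

## 5 Conclusion

The optimality of Bayes-UCB follows from two facts about likelihood ratios. The posterior odds against the best arm have summable expectations, and the posterior tail of a suboptimal arm decays at the Kullback-Leibler rate. The factor $(\log n)^c$ is unnecessary, as the simulations of [8] suggested. We have not tried to optimize the dependence of (4) on $\delta$.

## A Proof of Lemma 1

**(i)** Write $L=L_{1,s}$, and let $J=[\mu_1-2\delta,\mu_1-\delta]$ be the middle third of $[y,\mu_1]$. Jensen's inequality for $z\mapsto1/z$ gives $\big(\frac1\delta\int_JL\big)^{-1}\le\frac1\delta\int_J\frac1L$. Hence

$$\frac{1-p_{1,s}}{p_{1,s}}\le\frac{\int_0^yL(u)\,du}{\int_JL(v)\,dv}\le\frac1{\delta^2}\int_0^y\!\!\int_J\frac{L(u)}{L(v)}\,dv\,du.\tag{7}$$

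For $u\in[0,y]$ and $v\in J$, we have $v-u\ge\delta$, $\mu_1-v\ge\delta$ and $v(1-v)\le1/4$. The ratio $L(u)/L(v)$ is a product of $s$ independent nonnegative factors, each with mean given by (6). Thus

$$\mathbb E\left[\frac{L(u)}{L(v)}\right]=\left(1-\frac{(v-u)(\mu_1-v)}{v(1-v)}\right)^s\le(1-4\delta^2)^s.$$

The claim follows by taking expectations in (7), where the domain of integration has area at most $\delta$.

**(ii)** Write $L=L_{j,s}$ and $S=S_{j,s}$, so that $S\le s(x-\delta)$. Since $(\log L)'(u)=\frac{S-su}{u(1-u)}$, the function $L$ is nonincreasing on $[x-\delta,1]$. Therefore

$$p_{j,s}\le\frac{\int_y^1L}{\int_{x-\delta}^xL}\le\frac{L(y)}{\delta L(x)}=\frac1\delta\Big(\frac yx\Big)^{S}\Big(\frac{1-y}{1-x}\Big)^{s-S}.$$

As $y>x$, the last expression increases with $S$. Replacing $S$ by its upper bound $sx$ gives $e^{-s\,d(x,y)}/\delta$. $\square$

## B Proof of Theorem 1

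If $I_t=j$, then $q_j(t)\ge q_1(t)$, so either $q_1(t)\le y$ or $q_j(t)>y$. We apply (2) and (3) to each case.

- In the first case, $p_{1,N_{t-1}(1)}\le1/t$, and so $t\le\sup_s1/p_{1,s}$.
- In the second case, $p_{j,s}>1/T$ for $s=N_{t-1}(j)$. Distinct draws of arm $j$ give distinct values of $s$.

Consequently,

$$N_n(j)\le\underbrace{\sup_{s\ge0}\frac1{p_{1,s}}}_{A}+\underbrace{\sum_{s\ge0}\mathbf 1\{p_{j,s}>1/T\}}_{B}.\tag{8}$$

**Study of term A.** We bound a supremum of nonnegative terms by their sum and use Lemma 1(i):

$$\mathbb E[A]\le1+\sum_{s\ge0}\mathbb E\left[\frac{1-p_{1,s}}{p_{1,s}}\right]\le1+\frac1{4\delta^3}.$$

**Study of term B.** Let $m=\log(T/\delta)/d(x,y)>0$. At most $m+1$ indices $s$ are smaller than $m$. For $s\ge m$, Lemma 1(ii) shows that $p_{j,s}>1/T$ forces $S_{j,s}>s(\mu_j+\delta)$. By (1),

$$\mathbb E[B]\le m+1+\sum_{s\ge1}e^{-2s\delta^2}\le m+1+\frac1{2\delta^2}.$$

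**Conclusion.** Since $\delta<1/5$, we have $2+\frac1{2\delta^2}+\frac1{4\delta^3}\le\frac1{\delta^3}$. Thus $\mathbb E[N_n(j)]\le m+\delta^{-3}$, which is (4).

As $\delta\to0$, $d(x,y)$ tends to $d(\mu_j,\mu^*)$. If $\mu^*<1$, fix $\delta$ such that $d(x,y)\ge d(\mu_j,\mu^*)/(1+\epsilon)$. Then, for all $n\ge3$,

$$\mathbb E[N_n(j)]\le\frac{(1+\epsilon)(\log n+c\log\log n)}{d(\mu_j,\mu^*)}+C,$$

where $C$ depends only on $\epsilon$, $\mu_j$ and $\mu^*$. This implies (5). If $\mu^*=1$, then $d(\mu_j,\mu^*)=\infty$. Dividing (4) by $\log n$ and letting first $n\to\infty$ and then $\delta\to0$ gives $\mathbb E[N_n(j)]=o(\log n)$, which is again (5). $\square$

## C Proof of Theorem 2

Assume $\theta_1=\theta^*$. Choose $0<\delta<(\theta_1-\theta_j)/5$ so small that $x=\theta_j+2\delta$ and $y=\theta_1-3\delta$ satisfy

$$\mathrm{KL}(\nu_x,\nu_y)\ge\mathrm{KL}(\nu_{\theta_j},\nu_{\theta_1})/(1+\epsilon).$$

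Let $\pi_i$ be the prior of arm $i$, and let $L_{i,s}(u)=e^{uS_{i,s}-sb(u)}$. As a function of the $s$ observations, $\int L_{i,s}\,d\pi_i$ is a probability density. It is therefore almost surely finite, and the posterior is well defined. Let $p_{i,s}$ be the posterior mass of $\{u>y\}$. Since $b'$ is strictly increasing, comparing the indices with $b'(y)$ gives (8) exactly as before.

**Study of term A.** Let $J=[\theta_1-2\delta,\theta_1-\delta]$. Take $u\in\Theta$ with $u\le y$, take $v\in J$, and put $h=v-u\ge\delta$. Then $\theta_1-h\in(u,\theta_1)\subset\Theta$, and

$$\begin{aligned}\log\mathbb E\left[\frac{L_{1,1}(u)}{L_{1,1}(v)}\right]&=b(\theta_1-h)-b(\theta_1)+b(v)-b(v-h)\\&=-\int_0^h\big(b'(\theta_1-r)-b'(v-r)\big)\,dr\le-\kappa,\end{aligned}$$

where $\kappa=\int_0^\delta\big(b'(\theta_1-r)-b'(\theta_1-\delta-r)\big)\,dr>0$. Jensen's inequality, applied as in (7) with $\pi_1$ in place of Lebesgue measure, yields

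$$\mathbb E\left[\frac{1-p_{1,s}}{p_{1,s}}\right]\le\frac1{\pi_1(J)^2}\int_{u\le y}\int_Je^{-\kappa s}\,\pi_1(dv)\,\pi_1(du)\le\frac{e^{-\kappa s}}{\pi_1(J)}.$$

Hence $\mathbb E[A]\le1+\big(\pi_1(J)(1-e^{-\kappa})\big)^{-1}$.

**Study of term B.** Let $w=\pi_j([x-\delta,x])>0$. If $S_{j,s}\le sb'(x-\delta)$, then $L_{j,s}$ is nonincreasing to the right of $x-\delta$. Since also $S_{j,s}\le sb'(x)$,

$$p_{j,s}\le\frac{L_{j,s}(y)}{wL_{j,s}(x)}\le\frac{e^{-s\,\mathrm{KL}(\nu_x,\nu_y)}}w.$$

Markov's inequality applied to $e^{\delta S_{j,s}}$ gives $\mathbb P\big(S_{j,s}>sb'(x-\delta)\big)\le e^{-\gamma s}$, with $\gamma=\mathrm{KL}(\nu_{\theta_j+\delta},\nu_{\theta_j})>0$. Splitting the sum as in Appendix B, we obtain

$$\mathbb E[B]\le\frac{\log(T/w)}{\mathrm{KL}(\nu_x,\nu_y)}+1+\frac1\gamma.$$

**Conclusion.** None of $\delta$, $\kappa$, $\pi_1(J)$, $w$ and $\gamma$ depends on $n$ or $c$. Adding the two bounds proves the theorem. $\square$
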